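# FedLag: The Minimax Rate of Federated System Identification with Data-Poor Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ clients that observe similar linear dynamical systems, when no client has enough data to identify its own. One would hope for an additive law: a statistical error that falls like $M^{-1/2}$, plus the heterogeneity $\epsilon$. We prove that this law fails for such clients, and we find the rate that replaces it. The dynamics amplify heterogeneity into a bias of order $\epsilon^2$ times the controllability Gramian, which can make the later part of each trajectory useless to every estimator. For marginally stable systems, the gain from collaboration drops from $M^{1/2}$ to $M^{1/3}$. For unstable systems, only about $\log(1/\epsilon)$ steps of each trajectory count. We give a one-round algorithm, `FedLag`, that attains the new rate without knowing $\epsilon$ or the stability of the systems. A lower bound matches it up to constants over an explicit range of sample sizes.

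## 1 Introduction

Finite-sample system identification asks how accurately the matrices of a linear system can be recovered from a given amount of trajectory data. Since trajectories are expensive, Wang, Toso and Anderson (2023) proposed that $M$ clients with similar systems learn together through a server. They raised two questions: i) *does collaboration improve each client's rate?* ii) *how does that rate depend on the heterogeneity of the systems?*

Suppose the systems have $n$ states and $p$ inputs and differ by at most $\epsilon$, and that each client records $N$ rollouts of length $T$. Their algorithm, `FedSysID`, has error at most $C_1/\sqrt{MN}+C_2\epsilon$, where $C_1$ and $C_2$ depend on the conditioning of the state covariances. The ideal bound of this form is

$$
\sqrt{\frac{n+p}{MNT}}+\epsilon, \tag{1}
$$

with constants that do not depend on the dynamics. We call (1) the *additive law*. It says that every transition of every client counts in full.

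The analysis of `FedSysID` requires $N\gtrsim n+p$, so each client could already identify its system alone. Under that condition the additive law is attainable (Proposition 2). Federation is indispensable in the opposite case, $NT\ll n$, where a client's states do not even span the state space. We call such clients *data-poor*. For them we obtain the rate

$$
\epsilon+\min_{1\le\tau\le T}\left\{\sqrt{\frac{n+p}{MN\tau}}+\epsilon^2G_\tau\right\}, \tag{2}
$$

where $G_\tau$ is the size of the $\tau$-step controllability Gramian.

### Contributions

- **An algorithm for data-poor clients:** `FedLag` attains (2) as soon as the *total* number of rollouts is of order $n+p$. One short rollout per client is enough. It allows arbitrary dynamics and unknown, client-specific sub-Gaussian noise (Theorem 1).
- **A system-theoretic heterogeneity metric:** The guarantee is expressed through the covariance of the error made when one client's model predicts another client's next state. This covariance is quadratic in $\epsilon$.
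- **A matching lower bound:** No estimator improves on (2), even with all raw data and known Gaussian noise (Theorem 2 and Corollary 1). For unstable systems this holds whenever $NT\log(2NT)\lesssim n$. For stable and marginally stable systems it holds in a smaller, explicit range.
- **New rates:** Although each system is parametric, the rates have nonparametric exponents. For marginally stable systems the new term is $(\epsilon^2n/MN)^{1/3}$ (Section 5).

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $d=n+p$. A random vector $e$ is $\sigma$-sub-Gaussian if $\mathbb E\exp\langle\lambda,e\rangle\le\exp(\sigma^2\|\lambda\|^2/2)$ for all $\lambda$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $\sigma$ and $\kappa$ introduced below. The symbols $\lesssim$ and $\asymp$ hide such constants.

## 2 Related Work

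**System identification:** Finite-sample bounds for one system appear in Simchowitz et al. (2018), Sarkar and Rakhlin (2019) and Dean et al. (2020). Tu et al. (2024) show that, given order $n$ trajectories of one system, least squares predicts essentially as well as if all transitions were independent. Zhou and Tu (2026) give instance-specific parameter bounds. These results concern $\epsilon=0$. Our lower bound shows that the benefit of long trajectories can be destroyed by very small differences between the systems that generate them.

**Federated learning:** The closest works are Wang et al. (2023) and Xin et al. (2022), which give upper bounds for pooled or weighted least squares. Other work assumes more structure, such as clusters (Chen and Poor, 2022; Toso et al., 2023), shared representations (Modi et al., 2024; Zhang et al., 2024), or deviations with restricted supports (Fan et al., 2026). Chen and Poor allow trajectories shorter than the dimension, but their systems are identical within each cluster. For independent samples, minimax rates of additive form are known (Chen et al., 2023; Duan and Wang, 2023). To our knowledge, the rate for heterogeneous data-poor dynamical systems has not been determined before.

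**Borrowed ideas:** The bias of pooled regression in heterogeneous dynamic panels, and its repair by averaging local estimates, are studied by Pesaran and Smith (1995). Adding a redundant lag to a regression is a device for inference near unit roots (Toda and Yamamoto, 1995; Dolado and Lütkepohl, 1996). We use it to control heterogeneity, and we choose the horizon by the method of Lepski (1991). Our lower bound builds on the fact that a dense random regression signal resembles noise when samples are few (Ingster et al., 2010; Kong and Valiant, 2018). The new step is to make the dynamics amplify this apparent noise and correlate it in time, so that it cancels a real coupling.

## 3 Centralized System Identification

Client $i\in[M]$ records $N_i\ge1$ independent rollouts of

$$
x_{t+1}=A^{(i)}x_t+B^{(i)}u_t+w_t,\qquad t=0,\dots,T-1. \tag{3}
$$

All initial states, inputs and noise vectors are independent, centered and $\sigma$-sub-Gaussian, with covariance at least $I$. Their laws may depend on the client and need not be known. Write $\Theta^{(i)}=[A^{(i)}\ B^{(i)}]$ and $z_t=(x_t,u_t)\in\mathbb R^d$. Let $\Sigma_t^{(i)}$ be the covariance of $z_t$ at client $i$.

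**Assumption 1 (Bounded System Heterogeneity).** $\|\Theta^{(i)}-\Theta^{(j)}\|\le\epsilon$ for all $i,j\in[M]$.

Up to a factor $\sqrt2$, this is the assumption of Wang et al. (2023).

### 3.1 Least-Squares Procedures

Index all $\bar N=\sum_iN_i$ rollouts by $l$. Let $X_t$, $Z_t$ and $W_t$ be the matrices whose $l$-th columns are $x_{l,t}$, $z_{l,t}$ and $w_{l,t}$. The pooled least-squares estimate, which `FedSysID` computes, is

$$
\bar\Theta=\Big(\sum_{t<T}X_{t+1}Z_t^\top\Big)\Big(\sum_{t<T}Z_tZ_t^\top\Big)^{-1}.
$$

It weights each system by that system's own state covariance. Longer rollouts can therefore make it worse.

**Proposition 1.** For each $\epsilon\in(0,1]$ there are two systems with $n=2$, $\|A^{(i)}\|=1$ and heterogeneity $\epsilon$ with the following property. If each generates half of the rollouts, then almost surely

$$
\lim_{\bar N\to\infty}\|\bar\Theta-\Theta^{(i)}\|\ge\frac{(T-1)\epsilon^2}{8+2(T-1)\epsilon^2}.
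$$

Clients with many rollouts can avoid this bias by averaging local estimates. We record this standard argument for comparison. Let $X_t^{(j)}$ and $Z_t^{(j)}$ consist of the columns of client $j$, and set

$$
\tilde\Theta=\sum_{j=1}^M\sum_{t<T}\frac{N_j}{\bar NT}\,X_{t+1}^{(j)}\big(Z_t^{(j)}\big)^\dagger .
$$

**Proposition 2.** Let $\delta\in(0,1/2)$. If Assumption 1 holds and $N_j\ge C(d+\log(MT/\delta))$ for every $j$, then with probability at least $1-\delta$,

$$
\max_i\|\tilde\Theta-\Theta^{(i)}\|\le\epsilon+C\sqrt{\frac{d+\log(1/\delta)}{\bar NT}}.
$$

For data-poor clients the local regressions are underdetermined, so this remedy is unavailable.

## 4 Federated System Identification

We measure heterogeneity by the *prediction mismatch*

$$
\eta_\tau=\max_{i,j\in[M]}\ \max_{t<\tau}\big\|(\Theta^{(j)}-\Theta^{(i)})\,\Sigma_t^{(j)}\,(\Theta^{(j)}-\Theta^{(i)})^\top\big\|. \tag{4}
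$$

This is the largest excess error variance, in any direction, when model $i$ predicts one of the first $\tau$ transitions of client $j$.

Our estimator first removes from $Z_t$ the part that $Z_{t-1}$ explains across rollouts. Set $Z_{-1}=0$, and let $P_t$ be the orthogonal projector of $\mathbb R^{\bar N}$ onto $\ker Z_{t-1}$. For $\tau\in[T]$, define

$$
\hat\Theta_\tau=\Big(\sum_{t<\tau}X_{t+1}P_tZ_t^\top\Big)\Big(\sum_{t<\tau}Z_tP_tZ_t^\top\Big)^{\dagger},
\qquad
\bar s_\tau=\sqrt{\frac{d+\log(T/\delta)}{\bar N\tau}}. \tag{5}
$$

Since $P_t=I-Z_{t-1}^\top(Z_{t-1}Z_{t-1}^\top)^\dagger Z_{t-1}$, the server needs only sums of the clients' second-moment matrices. The constant $C_0$ below is the one in (10), and depends only on $\sigma$.

> **Algorithm 1: `FedLag`**
>
> 1. *Client side:* for each $t<T$, send $\sum_l o_{l,t}o_{l,t}^\top$, where $o_{l,t}=(x_{l,t+1},z_{l,t},z_{l,t-1})$ and $l$ ranges over the client's rollouts.
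> 2. *Server side:* add these matrices over clients and compute $\hat\Theta_1,\dots,\hat\Theta_T$.
> 3. Let $\hat\tau$ be the largest $\tau$ such that $\|\hat\Theta_\tau-\hat\Theta_{\tau'}\|\le4C_0\bar s_{\tau'}$ for all $\tau'\le\tau$.
> 4. Return $\hat\Theta=\hat\Theta_{\hat\tau}$.

**Theorem 1.** Let $\delta\in(0,1/2)$. If Assumption 1 holds and $\bar N\ge C(d+\log(T/\delta))$, then with probability at least $1-\delta$,

$$
\max_{i\in[M]}\|\hat\Theta-\Theta^{(i)}\|\le C\left(\epsilon+\min_{\tau\in[T]}\left\{\sqrt{\frac{d+\log(T/\delta)}{\bar N\tau}}+\eta_\tau\right\}\right).
$$

The Appendix contains the proofs of all our results.

Theorem 1 places no condition on the individual $N_i$ or on stability, and no condition number multiplies $\epsilon$. It does, however, contain the extra term $\eta_\tau$, and the algorithm may discard most of each rollout to keep that term small. To show that this loss is unavoidable, we group systems by how fast they grow.

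**Assumption 2 (Bounded Growth).** For a given $\rho\in[1/2,2]$ and integer $\kappa\ge1$, every client satisfies $\|B^{(i)}\|\le1$ and

$$
\|(A^{(i)})^t\|\le3g_t\quad\text{for all }t\ge0,\qquad g_t=(t+1)^{\kappa-1}\rho^t.
$$

This is the growth of a Jordan block of size $\kappa$ with spectral radius $\rho$. For example, double integrators have $\rho=1$ and $\kappa=2$. Put $G_\tau=\sum_{t<\tau}g_t^2$.

From now on, let $N_i=N$ and $\epsilon\in(0,1]$, and let the initial states, inputs and noise be standard Gaussian. The *minimax error* $\mathcal R^\star$ is the infimum of all $r$ for which some estimator satisfies

$$
\mathbb P\big(\|\hat\Theta-\Theta^{(1)}\|>r\big)\le1/10
$$

for every collection of systems obeying Assumptions 1 and 2. The estimator may use all raw data and may know $\epsilon$, $\rho$ and $\kappa$. Define

$$
s_\tau=\sqrt{\frac n{MN\tau}},\qquad
\mathcal R=\epsilon+\min_{\tau\in[T]}\{s_\tau+\epsilon^2G_\tau\},\qquad
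T_\epsilon=\sum_{t=1}^T\frac1{1+\epsilon^2G_t}.
$$

The *effective horizon* $\tau_\star$ is the largest $\tau\in[T]$ with $\epsilon^2G_\tau\le s_\tau$, or $1$ if there is none. The definitions give

$$
\mathcal R\le2\epsilon+2s_{\tau_\star},
\qquad\text{and}\qquad
\epsilon^2G_{\tau_\star+1}\ge s_{\tau_\star}/\sqrt2\quad\text{if }\tau_\star<T. \tag{6}
$$

**Theorem 2.** If $NT\log(2NT)\le cn$ and $MN\ge n$, then

$$
\mathcal R^\star\ge c\left(\epsilon+\sqrt{\frac{n}{MN\left(\tau_\star+\frac{NT}{n}\,T_\epsilon\right)}}\right).
$$

In the worst case, a rollout is thus worth only about $\tau_\star$ transitions, plus a remainder discounted by the factor $NT/n$.

The mechanism is as follows. The states of a data-poor client can be nearly orthogonal. A random client-specific perturbation then maps them to nearly independent vectors, which look like extra noise of variance $\epsilon^2G_t$. This noise can be serially correlated. Once its variance reaches $a$, it can cancel the lag-one correlation that would reveal a coupling of size $a$ shared by all clients.

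**Corollary 1.** Suppose $p\le n$, $MN\ge Cn$ and $NT\log(2NT)\le cn$. Then $\mathcal R^\star\asymp\mathcal R$, and `FedLag` attains this rate, in each of the following cases:

- **(a)** $\rho>1$, with constants that may also depend on $\rho$.
- **(b)** $\rho=1$ and $NT\log(2T)\le\epsilon n$.
- **(c)** $\rho$ is arbitrary and $NT^2\le n\tau_\star$. In particular, $NT^2\le n$ suffices.

## 5 Explicit Rates

Let $\alpha=n/(MN)$. Minimizing over $\tau$ gives

$$
\mathcal R\asymp\epsilon+\sqrt{\alpha/T}+\mathcal E,
$$

where $\mathcal E$ is the term that the additive law misses.

| Dynamics | $G_\tau$ | $\mathcal E$ |
|---|---|---|
| Stable: $\rho<1,\ \kappa=1$ | $\asymp\min\{\tau,(1-\rho)^{-1}\}$ | $\min\{(\alpha\epsilon^2)^{1/3},\ \epsilon^2/(1-\rho)\}$ |
| Marginally stable: $\rho=\kappa=1$ | $\tau$ | $(\alpha\epsilon^2)^{1/3}$ |
| Integrator chains: $\rho=1$ | $\asymp\tau^{2\kappa-1}$ | $(\alpha^{2\kappa-1}\epsilon^2)^{1/(4\kappa-1)}$ |
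| Unstable: fixed $\rho>1$ | exponential in $\tau$ | $\sqrt{\alpha/\log(2/\epsilon)}$ |

Within the range of Corollary 1, this has three consequences.

**The speedup can be a cube root.** For marginally stable systems with $T\ge\epsilon^{-4/3}$, the minimax error is of order $(\epsilon^2n/MN)^{1/3}$ throughout $n\lesssim MN\lesssim n/\epsilon$. Halving the error takes eight times as many clients.

**The additive law fails by an unbounded factor.** Take $\rho=\kappa=1$ and any sequence with $T\to\infty$ and $NT\log(NT)=o(n)$. Choose $MN\asymp n$ and $\epsilon=\max\{T^{-1/2},NT\log(2T)/n\}$, which tends to zero. Then (1) is of order $\epsilon$, whereas $\mathcal R^\star\asymp\epsilon^{2/3}$.

**Unstable systems tolerate almost no heterogeneity.** For $\rho>1$, the homogeneous rate $\sqrt{n/(MNT)}$ is attainable for large $T$ only if $\epsilon$ is exponentially small in $T$.

## 6 Conclusions

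For data-poor clients, heterogeneity both sets an error floor and limits how much of each trajectory is useful. The limit is governed by $\epsilon^2$ times the Gramian, and one round of lag-augmented least squares attains the resulting rate.

The characterization is not complete. For $\rho\le1$ outside cases (b) and (c), Theorems 1 and 2 can differ, and we do not know which is sharp. We also do not determine the rate when $MN\ll n$, or when $N\ll n\lesssim NT\log(NT)$.

## 7 Appendix

### 7.1 Auxiliary results

The following three lemmas are standard.

**Lemma 1.** Let $U_t\in\mathbb R^{d_1\times K}$ be adapted to a filtration $(\mathcal F_t)$, with columns that are independent and $\lambda$-sub-Gaussian given $\mathcal F_{t-1}$. Let $Y_t\in\mathbb R^{d_2\times K}$ be $\mathcal F_{t-1}$-measurable, and let $b_t$ be constants. With probability at least $1-e^{-u}$, either $\|Y_t\|>b_t$ for some $t$, or

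$$
\Big\|\sum_tU_tY_t^\top\Big\|\le C\lambda\sqrt{(d_1+d_2+u)\textstyle\sum_tb_t^2}.
$$

*Proof.* Replace $Y_t$ by zero when $\|Y_t\|>b_t$. For unit vectors $v,v'$, successive conditioning shows that $\sum_tv^\top U_tY_t^\top v'$ is $\lambda(\sum_tb_t^2)^{1/2}$-sub-Gaussian. Take a union bound over $1/4$-nets of the two spheres, which have at most $9^{d_1}$ and $9^{d_2}$ points. ∎

Taking a single term and $Y=I_K$ gives $\|U\|\le C\lambda\sqrt K$ with probability at least $1-e^{-K}$ whenever $d_1\le K$.

**Lemma 2.** Let $Z=Z'+E\in\mathbb R^{d\times K}$, where $Z'$ is fixed and $E$ has independent $\sigma$-sub-Gaussian columns with covariances at least $I$. Let $P$ be a fixed orthogonal projector of rank at least $K-d$. If $K\ge Cd$, then $ZPZ^\top\succeq(K/4)I$ with probability at least $1-3e^{-cK}$.

*Proof.* Let $P'$ project onto $\operatorname{range}(P)\cap\ker Z'$. Then $I-P'$ has rank at most $2d$, and

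$$
ZPZ^\top\succeq ZP'Z^\top=EE^\top-E(I-P')E^\top .
$$

Bernstein's inequality and a $1/4$-net give $\|EE^\top-\mathbb EEE^\top\|\le K/2$ with probability at least $1-2e^{-cK}$. On that event $EE^\top\succeq(K/2)I$. Now apply Lemma 1 with $u=cK$, taking the rows of $Y$ to be an orthonormal basis of $\operatorname{range}(I-P')$. This gives $\|E(I-P')\|^2\le K/4$. ∎

**Lemma 3.** Let $Y_j$ be independent positive semidefinite $S\times S$ matrices with $\sum_j\mathbb EY_j=\mu I$ and $\sum_j\mathbb EY_j^2\preceq\nu I$. Then $\sum_jY_j\succeq(\mu/2)I$ with probability at least $1-Se^{-\mu^2/(8\nu)}$.

*Proof.* For $\theta>0$, Theorem 3.6 of Tropp (2012) bounds the failure probability by

$$
e^{\theta\mu/2}\operatorname{Tr}\exp\Big(\sum_j\log\mathbb Ee^{-\theta Y_j}\Big).
$$

Since $Y_j\succeq0$, we have $\log\mathbb Ee^{-\theta Y_j}\preceq-\theta\,\mathbb EY_j+\frac{\theta^2}2\mathbb EY_j^2$. Choose $\theta=\mu/(2\nu)$. ∎

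We will use the innovations $e_{l,0}=z_{l,0}$ and $e_{l,t}=(w_{l,t-1},u_{l,t})$, and the filtration $(\mathcal F_t)$ that they generate. A rollout of client $j$ satisfies

$$
z_{l,t}=F^{(j)}z_{l,t-1}+e_{l,t},\qquad F^{(j)}=\begin{bmatrix}\Theta^{(j)}\\0\end{bmatrix}. \tag{7}
$$

### 7.2 Proofs of Propositions 1 and 2

*Proposition 1.* Choose $\theta\in(0,\pi/4]$ with $\sin2\theta=\epsilon$. Let $v_\pm=(\cos\theta,\pm\sin\theta)$, $A_\pm=v_\pm v_\pm^\top$ and $B_\pm=0$, with standard Gaussian initial states, inputs and noise. Then $\|A_+-A_-\|=\epsilon$ and $\operatorname{Cov}(x_t)=I+tv_\pm v_\pm^\top$.

Put $b=(T-1)/2$. By the law of large numbers, the $(2,2)$ entry of $\bar\Theta$ tends to $(1+b)\sin^2\theta/(1+b\sin^2\theta)$. The true entry is $\sin^2\theta$ for both systems, so the limiting difference is

$$
\frac{b\epsilon^2/4}{1+b\sin^2\theta}.
$$

The claim follows from $\sin^2\theta\le\epsilon^2/2$. ∎

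*Proposition 2.* Apply Lemma 2 with $P=I$, conditionally on $\mathcal F_{t-1}$. With probability at least $1-\delta/2$, we have $Z_t^{(j)}Z_t^{(j)\top}\succeq(N_j/4)I$ for all $j,t$. On this event,

$$
\tilde\Theta=\sum_j\frac{N_j}{\bar N}\Theta^{(j)}+\sum_tW_tY_t^\top,
$$

where the $j$-th block of $Y_t$ is $\frac{N_j}{\bar NT}\big((Z_t^{(j)})^{\dagger}\big)^\top$. Hence $\|Y_t\|^2\le4/(\bar NT^2)$. The first sum is within $\epsilon$ of every $\Theta^{(i)}$, and Lemma 1 bounds the second. ∎

### 7.3 Proof of Theorem 1

By Assumption 1, it suffices to bound the distance to $\Theta=\Theta^{(1)}$.

**Step 1: Error decomposition.** For a rollout $l$ of client $j$, put $\Delta_l=\Theta^{(j)}-\Theta$. Define matrices by their $l$-th columns:

$$
E_t=[e_{l,t}],\qquad H_t=[\Delta_lz_{l,t}],\qquad H_t'=[\Delta_le_{l,t}],\qquad H_t''=H_t-H_t'.
$$

By (7), $H_t''$ is $\mathcal F_{t-1}$-measurable. Let $\tilde H_t$ be $H_t$ with $p$ zero rows appended, and let $\tilde H_{-1}=0$. Then

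$$
X_{t+1}=\Theta Z_t+H_t+W_t,\qquad Z_t=F^{(1)}Z_{t-1}+\tilde H_{t-1}+E_t.
$$

Since $Z_{t-1}P_t=0$, we have

$$
V_t:=Z_tP_t=(E_t+\tilde H_{t-1})P_t.
$$

Let $Q_\tau=\sum_{t<\tau}V_tV_t^\top$. Whenever $Q_\tau$ is invertible,

$$
\hat\Theta_\tau-\Theta=\sum_{t<\tau}\Big(W_tV_t^\top+H_t'V_t^\top+H_t''P_tE_t^\top+H_t''P_t\tilde H_{t-1}^\top\Big)Q_\tau^{-1}. \tag{8}
$$

**Step 2: A good event.** Expand $z_{l,t}=\sum_{s\le t}(F^{(j)})^se_{l,t-s}$. The innovations have covariance at least $I$, so

$$
\sum_{s\le t}(F^{(j)})^s(F^{(j)\top})^s\preceq\Sigma_t^{(j)}.
$$

Each of $H_t$ and $H_t''$ therefore has independent $\sigma\sqrt{\eta_{t+1}}$-sub-Gaussian columns. The columns of $H_t'$ are independent and $\sigma\epsilon$-sub-Gaussian.

Apply Lemma 1 to these matrices and to $E_t$. Apply Lemma 2 to $Z_t$ and $P_t$, conditionally on $\mathcal F_{t-1}$. With probability at least $1-\delta/2$, for all $t<T$,

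$$
\begin{gathered}
\|E_t\|\le C\sqrt{\bar N},\qquad \|H_t'\|\le C\epsilon\sqrt{\bar N},\\
\|H_t\|+\|H_t''\|\le C\sqrt{\eta_{t+1}\bar N},\qquad V_tV_t^\top\succeq\frac{\bar N}4I.
\end{gathered} \tag{9}
$$

In particular, $Q_\tau\succeq(\bar N\tau/4)I$.

**Step 3: The four terms.** We bound the contributions to (8) on the event (9).

- The matrix $V_t$ is $\mathcal F_t$-measurable, $W_t$ is independent of $\mathcal F_t$, and $\|V_t\|\le C\sqrt{\bar N}(1+\sqrt{\eta_\tau})$. By Lemma 1 with $u=\log(4T/\delta)$, the first term contributes at most $C(1+\sqrt{\eta_\tau})\bar s_\tau$.
- The second term contributes at most $\|[H_0'\ \cdots\ H_{\tau-1}']\|\,\|Q_\tau^{-1/2}\|\le C\epsilon$.
- The matrix $H_t''P_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 1, applied to the transpose with the same $u$, the third term contributes at most $C\sqrt{\eta_\tau}\,\bar s_\tau$.
- The fourth term contributes at most $C\eta_\tau$, directly from (9).

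Since $\bar s_\tau\le1$, we have $\sqrt{\eta_\tau}\,\bar s_\tau\le\eta_\tau+\bar s_\tau$. A union bound shows that, with probability at least $1-\delta$,

$$
\|\hat\Theta_\tau-\Theta\|\le C_0(\bar s_\tau+\beta_\tau)\quad\text{for all }\tau\in[T],
\qquad \beta_\tau:=\epsilon+\eta_\tau. \tag{10}
$$

**Step 4: Choice of horizon.** The sequence $\beta_\tau$ is nondecreasing and $\bar s_\tau$ is decreasing. If $\beta_1>\bar s_1$, comparison with $\hat\Theta_1$ gives $\|\hat\Theta-\Theta\|\le6C_0\beta_1$, which suffices.

Otherwise, let $\tau_0$ be the largest $\tau$ with $\beta_\tau\le\bar s_\tau$. By (10), $\tau_0$ passes the test in Algorithm 1. Hence $\hat\tau\ge\tau_0$, and comparison with $\hat\Theta_{\tau_0}$ gives $\|\hat\Theta-\Theta\|\le6C_0\bar s_{\tau_0}$.

For $\tau\le\tau_0$ we have $\bar s_\tau\ge\bar s_{\tau_0}$. For $\tau>\tau_0$ we have $\beta_\tau>\bar s_{\tau_0+1}\ge\bar s_{\tau_0}/\sqrt2$. Thus $\bar s_{\tau_0}\le\sqrt2\min_\tau(\bar s_\tau+\beta_\tau)$. ∎

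### 7.4 Proof of Theorem 2

Throughout, $B^{(i)}=0$, so the inputs carry no information. Taking $c$ small in the hypothesis makes $n$ large and $NT/n$ small.

**Step 1: The term $\epsilon$.** Let $A^{(j)}=0$ for $j\ne1$. Let the only nonzero row of $A^{(1)}$ be its last row, $(\epsilon f^\top,0)$, where $f$ is uniform on the unit sphere of $\mathbb R^{n-1}$. Both assumptions hold, because $(A^{(1)})^2=0$ and $\epsilon\le3g_1$.

The first $n-1$ state coordinates are white noise. The data depend on $f$ only through its projection onto the span of $NT$ vectors that are independent of $f$. Let $f_\perp$ be the remaining component.

By Markov's inequality, $\|f_\perp\|^2\ge1/2$ with probability at least $1/2$. Replacing $f_\perp$ by $-f_\perp$ changes neither the prior nor the data. Every estimator therefore has error at least $\epsilon/\sqrt2$ with probability at least $1/4$, so $\mathcal R^\star\ge\epsilon/2$.

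Now put $k=\tau_\star$ and

$$
a=c_0\sqrt{\frac{n}{MN(k+NTT_\epsilon/n)}}\le c_0s_k,
$$

where $c_0\le1/4$ is a small constant. Since $MN\ge n$, we have $a\le1/4$. It remains to prove $\mathcal R^\star\ge a/3$. By the bound just proved, we may assume $s_k>\epsilon$. We also assume $k<T$, and treat $k=T$ at the end.

**Step 2: The systems.** Below, "noise" means a fresh standard Gaussian vector. States at time $-1$ are zero, so the initial state is the first noise vector.

Let $J$ be the $\kappa\times\kappa$ upper triangular Jordan block with eigenvalue $1$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^\kappa$. The first row of $J^s$ has entries $\binom s0,\dots,\binom s{\kappa-1}$. Consequently,

$$
\|(\rho J)^t\|\le g_t,\qquad
\gamma_j:=\sum_{s=0}^j\|\mathbf e^\top(\rho J)^s\|^2\ge\max\{1,cG_{j+1}\}. \tag{11}
$$

Set

$$
m_0=\lfloor n/(12\kappa k)\rfloor,\qquad m=km_0,\qquad m'=2\lfloor n/(8\kappa)\rfloor.
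$$

Then $m,m'\ge n/(24\kappa)$ and $m'>2T$. The state has the following four blocks. They occupy at most $n$ coordinates, and all remaining coordinates are white noise.

*A short amplifier.* This block has cells $\xi^{(j,r)}\in\mathbb R^\kappa$, for $0\le j\le2k$ and $r\in[m_0]$, with

$$
\xi_t^{(0,r)}=\text{noise},\qquad \xi_t^{(j+1,r)}=\rho J\xi_{t-1}^{(j,r)}+\text{noise}.
$$

Define $\phi_t,\psi_t\in\mathbb R^m$, with coordinates indexed by $k\le j<2k$ and $r\in[m_0]$, by

$$
\phi_t^{(j,r)}=\gamma_j^{-1/2}\,\mathbf e^\top\xi_{t-1}^{(j,r)},\qquad
\psi_t^{(j,r)}=\gamma_j^{-1/2}\,\mathbf e^\top(\rho J)^{-1}\xi_t^{(j+1,r)}.
$$

Each coordinate of $\phi_t$ has variance at most $1$, with equality for $t\ge2k$. The matching coordinate of $\psi_t$ equals it plus an independent centered term of variance at most $4\kappa$. The two linear maps defining $\phi_t$ and $\psi_t$ have norm at most $C/\sqrt{G_{k+1}}$.

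*A long amplifier.* Let $U\in\mathbb R^{m'\times m'}$ be block diagonal, with planar rotations through the angles $4\pi j/m'$ for $j=1,\dots,m'/2$. Then $\operatorname{Tr}U^s=0$ for $1\le s\le T$. Set

$$
\zeta_t=(\rho J\otimes U)\zeta_{t-1}+\text{noise},\qquad \chi_t=(\mathbf e^\top\otimes I)\zeta_t\in\mathbb R^{m'}.
$$

*A regressor $y\in\mathbb R^m$ and a response $q\in\mathbb R$.* Put $h=a/(1-a)$ and $b=\epsilon/(24\sqrt{m'})$. Set

$$
\begin{aligned}
y_t&=\sqrt{h/m}\;\Omega\phi_t+\text{noise},\\
q_{t+1}&=a\,v^\top y_t-\sqrt{h/m}\;v^\top\Omega\psi_t+b\,f^\top\chi_t+\text{noise}.
\end{aligned} \tag{12}
$$

Since $\phi_t$ is a linear function of the state at time $t-1$, these equations define a system of the form (3).

The unit vector $v\in\mathbb R^m$ is common to all clients and is the quantity to be estimated. The matrix $\Omega\in\mathbb R^{m\times m}$ and vector $f\in\mathbb R^{m'}$ have independent standard Gaussian entries. They are drawn once for each client, independently across clients.

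**Step 3: The assumptions hold with probability at least $3/4$.** By (6) and $s_k>\epsilon$, we have $1/\epsilon\le\sqrt2G_T$. Hence

$$
M\le n/s_k^2\le2nG_T^2\le2ne^{CT}.
$$

The standard Gaussian bounds

$$
\mathbb P(\|\Omega\|>3\sqrt m)\le e^{-m/2},\qquad \mathbb P(\|f\|>2\sqrt{m'})\le e^{-m'/2}
$$

can therefore be summed over clients. Since $T/n$ is small and $n$ is large, with probability at least $3/4$ neither event occurs for any client.

In that case, the three client-specific couplings in (12) have total norm at most

$$
C\sqrt{a/G_{k+1}}+\epsilon/12\le\epsilon/4 .
$$

Here we used $a\le\sqrt2c_0\epsilon^2G_{k+1}$, which follows from (6), and took $c_0$ small. Assumption 1 follows.

For Assumption 2, write $A^{(i)}=A_0+A_1$, where $A_0$ contains the amplifiers and $A_1$ contains the couplings (12). Then $\|A_0^t\|\le g_t$ and $\|A_1\|\le a+\epsilon/4\le1/2$. Moreover, $A_0A_1=0$ and $A_1^3=0$. Thus, omitting terms with negative powers,

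$$
(A^{(i)})^t=A_0^t+A_1A_0^{t-1}+A_1^2A_0^{t-2}.
$$

Since $g_{t-1}\le2g_t$, this matrix has norm at most $3g_t$.

**Step 4: The information in one client's data.** In Steps 4–6, $\Omega$ and $f$ have their unconditioned Gaussian laws. We also reveal $q_{T+1}$ in each rollout, which can only help an estimator.

Let $S=N(T+1)$. Let $\Phi$, $\Psi$, $\mathcal X$ and $Y$ have columns $\phi_{l,t}$, $\psi_{l,t}$, $\chi_{l,t}$ and $y_{l,t}$, for $l\in[N]$ and $0\le t\le T$. Let $\mathbf q\in\mathbb R^S$ have entries $q_{l,t+1}$. Put $\mathbf y=Y^\top v$ and $\omega=\Omega^\top v\sim\mathcal N(0,I_m)$.

Condition on both amplifiers. The remaining variables are jointly Gaussian, with

$$
\mathbf y=\sqrt{h/m}\,\Phi^\top\omega+\text{noise},\qquad
\mathbf q=a\mathbf y-\sqrt{h/m}\,\Psi^\top\omega+b\mathcal X^\top f+\text{noise}.
$$

Neither the conditional law of $Y$ nor that of $\mathbf q$ depends on $v$. Also, $(I-vv^\top)Y$ is conditionally independent of $(\mathbf y,\mathbf q)$.

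Let $\mathbb P_v$ be the law of the client's data. Let $\mathbb Q$ be the law obtained by making $Y$ and $\mathbf q$ conditionally independent while keeping their conditional marginals. Then $\mathbb Q$ does not depend on $v$. The divergence $\mathrm{KL}(\mathbb P_v\|\mathbb Q)$ equals the conditional mutual information between $\mathbf y$ and $\mathbf q$.

Given the amplifiers, define

$$
K=\operatorname{Cov}(\mathbf y)\succeq I,\qquad
V=\operatorname{Cov}(\mathbf q\mid\mathbf y)\succeq I+b^2\mathcal X^\top\mathcal X,
$$

$$
D=\operatorname{Cov}(\mathbf q,\mathbf y)=aI+\frac hm(a\Phi-\Psi)^\top\Phi .
$$

The Gaussian mutual information is $\frac12\log\det(I+V^{-1}DK^{-1}D^\top)$. Using $\log(1+x)\le x$ gives

$$
\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le\frac12\,\mathbb E\operatorname{Tr}\big[(I+b^2\mathcal X^\top\mathcal X)^{-1}DD^\top\big]. \tag{13}
$$

The matrices $D$ and $\mathcal X$ are independent, because they come from different amplifiers.

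**Step 5: The short amplifier cancels the coupling.** We claim that row $(l,t)$ of $D$ satisfies

$$
\mathbb E\|D_{(l,t),\cdot}\|^2\le a^2\,\mathbf 1\{t<2k\}+Ca^2S/m. \tag{14}
$$

Noise advances through the short amplifier by one position per time step. Thus $\phi_{l,t}^{(j,r)}$ and $\psi_{l,t}^{(j,r)}$ depend only on the noise in the group labeled $(l,r,t-j-1)$. Different groups are independent.

An entry of $(a\Phi-\Psi)^\top\Phi$ is a sum of $m$ terms,

$$
\sum_{j,r}\big(a\phi_{l,t}^{(j,r)}-\psi_{l,t}^{(j,r)}\big)\,\phi_{l',t'}^{(j,r)},
$$

each with second moment at most $C$. There are two cases.

- If $(l,t)=(l',t')$, the terms belong to different groups and are independent.
- Otherwise, each term is a product of centered variables from two different groups. Distinct terms involve distinct unordered pairs of groups. The terms are therefore centered and uncorrelated.

Since $h\le2a$, every entry of $D$ has variance at most $Ca^2/m$, and $\mathbb ED$ is diagonal. Put $\pi_t=\mathbb E\|\phi_t\|^2/m\in[0,1]$. We have $\mathbb E\langle\psi_t,\phi_t\rangle=m\pi_t$ and $h(1-a)=a$, so

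$$
\mathbb ED_{(l,t),(l,t)}=a+h(a-1)\pi_t=a(1-\pi_t).
$$

This vanishes for $t\ge2k$, which proves (14).

**Step 6: The long amplifier masks the remainder.** Within a rollout, $\operatorname{Cov}(\chi_t)=\gamma_tI$, and $\mathbb E\chi_t\chi_{t'}^\top$ is a scalar multiple of $U^{t-t'}$. Let $\Lambda$ be the diagonal matrix with entry $\gamma_t$ at index $(l,t)$. The trace condition on $U$ gives

$$
\mathbb E\big[\Lambda^{-1/2}\mathcal X^\top\mathcal X\Lambda^{-1/2}\big]=m'I.
$$

The matrix inside the expectation is a sum of $m'/2$ independent matrices, one for each rotation plane. Each has the form $Y_j=\nu_1\nu_1^\top+\nu_2\nu_2^\top$, where $\nu_1,\nu_2\in\mathbb R^S$ are centered Gaussian vectors whose coordinates have unit variance.

For such a vector $\nu$ with covariance $\Gamma$,

$$
\mathbb E(\nu\nu^\top)^2=(\operatorname{Tr}\Gamma)\Gamma+2\Gamma^2\preceq3S\,\Gamma .
$$

Since $Y_j^2\preceq2(\nu_1\nu_1^\top)^2+2(\nu_2\nu_2^\top)^2$, it follows that $\sum_j\mathbb EY_j^2\preceq6Sm'I$. Lemma 3 now gives $\mathcal X^\top\mathcal X\succeq(m'/2)\Lambda$, except with probability

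$$
Se^{-m'/(48S)}\le1/S.
$$

The last inequality uses $NT\log(2NT)\le cn$. By (11) and the choice of $b$,

$$
\mathbb E(I+b^2\mathcal X^\top\mathcal X)^{-1}\preceq\operatorname{diag}_{(l,t)}\left(\frac C{1+\epsilon^2G_{t+1}}+\frac1S\right). \tag{15}
$$

The diagonal entries in (15) are bounded by a constant. Their sum is at most $CNT_\epsilon$, because $T_\epsilon\ge1/2$. Combining (13)–(15) yields

$$
\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le Ca^2N\Big(k+\frac{NT}nT_\epsilon\Big)=\frac{Cc_0^2\,n}{M}. \tag{16}
$$

**Step 7: Fano's inequality.** The Varshamov–Gilbert bound provides at least $e^{m/8}$ unit vectors in $\{\pm m^{-1/2}\}^m$ at pairwise distance at least $1$. Draw $v$ uniformly from them.

The clients are independent given $v$. By (16), the mutual information between $v$ and all the data is at most $Cc_0^2n$. Fano's inequality shows that every decoder of $v$ fails with probability at least

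$$
1-\frac{Cc_0^2n+\log2}{m/8}\ge\frac12,
$$

provided $c_0$ is small and $n$ is large.

The block of $A^{(1)}$ that maps $y$ to $q$ is $av^\top$, so an estimate with error at most $a/3$ determines $v$. By Step 3, the assumptions fail with probability at most $1/4$. Hence, for every estimator, some admissible collection of systems gives error greater than $a/3$ with probability at least $1/4$. Thus $\mathcal R^\star\ge a/3$.

Finally, suppose $k=T$. Use (12) with $h=b=0$. All clients then have the same system, and both assumptions hold. Now $D=aI$, so (13) gives

$$
\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le a^2S/2\le c_0^2n/M .
$$

Step 7 applies unchanged. ∎

### 7.5 Proof of Corollary 1

Assumption 2 gives $\|\Sigma_t^{(j)}\|\le18G_{t+1}$, and hence $\eta_\tau\le18\epsilon^2G_\tau$. Since $p,T\le n$, Theorem 1 with $\delta=1/10$ shows that `FedLag` has error at most $C\mathcal R$.

For the lower bound, Theorem 2 and (6) give $\mathcal R^\star\gtrsim\mathcal R$ whenever $s_{\tau_\star}\le\epsilon$ or $NTT_\epsilon\lesssim n\tau_\star$.

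*Case (c).* The second condition holds because $T_\epsilon\le T$.

*Case (b).* If $\tau_\star=T$, the second condition holds because $NT\le n$. We may therefore assume $\tau_\star<T$ and $s_{\tau_\star}>\epsilon$. By (6), $\epsilon^2G_{\tau_\star+1}\ge\epsilon/\sqrt2$. For $\rho=1$, the ratio $G_t/t$ is nondecreasing, so

$$
T_\epsilon\le\tau_\star+\frac{\sqrt2(\tau_\star+1)}\epsilon\sum_{t=\tau_\star+1}^T\frac1t
\le\frac{C\tau_\star\log(2T)}\epsilon .
$$

The hypothesis of case (b) now gives $NTT_\epsilon\le Cn\tau_\star$.

*Case (a).* Put $L=\min\{T,\log(2/\epsilon)\}$. We have $G_t\ge\rho^{2t-2}$ and $\epsilon^2G_{\tau_\star}\le1$. Both $T_\epsilon$ and $\tau_\star$ are therefore at most $C_\rho L$, and Theorem 2 gives

$$
\mathcal R^\star\ge c_\rho\left(\epsilon+\sqrt{\frac n{MNL}}\right).
$$

On the other hand, $G_\tau\le C_1^{\tau-1}$ with $C_1=2^{2\kappa+1}$. The horizon

$$
\tau=\min\Big\{T,\ 1+\Big\lfloor\frac{\log(1/\epsilon)}{\log C_1}\Big\rfloor\Big\}
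$$

satisfies $\epsilon^2G_\tau\le\epsilon$ and $\tau\ge cL$. Hence $\mathcal R\lesssim\epsilon+\sqrt{n/(MNL)}$, which matches the lower bound. ∎
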